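# A short proof of the ε-ball guarantees for fused Bayesian-learner architectures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian reinforcement learning; Decentralized training; Gossip algorithms; Covariance intersection; Loewner order

## Abstract

Fused Bayesian-learner architectures (FBLAs) train a policy over a network by gossiping Gaussian posteriors of the policy gradient. For strongly connected graphs, a common initialization, and bounded local moments and precisions, Saucan, Das, and Win showed that the fused means and covariances stay within an ε-ball of their network averages. Here, we derive this theorem from one scalar inequality: the rows of a long product of mixing matrices agree entrywise up to a small relative error. Summing this error over time bounds the means. Relative error is preserved by positive combinations and by matrix inversion, so the same inequality bounds the covariances. The proof is self-contained and covers every rate allowed by the original. For the equal-neighbor weights used by the FBLAs, it also removes the upper bound on the local precisions from the covariance estimate, with a possibly larger network constant. The original constant is recovered by a short variation.

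## 1. Introduction

Decentralized training lets a network of agents learn a shared policy through local messages alone. Since the agents do not wait for exact consensus, a basic question is how far apart their estimates can drift. For Bayesian learners, the question concerns covariances as well as means.

Bounds for the means are well established. In [1], the disagreement of distributed subgradient iterates is controlled by unrolling the recursion and summing a geometric series. The same device gives ε-ball guarantees for actor-learner networks in [2]. The FBLAs were introduced in [3], together with a guarantee for both moments [3, Thm. 3.3]. Its proof, the only one known to us, has four parts:

1. The precision matrices are vectorized and projected off the consensus direction, and their Frobenius disagreement is bounded through [4] and Wolfowitz's theorem [5].
2. The fused covariances are bounded through the Courant–Fischer theorem and a matrix arithmetic–harmonic mean inequality.
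3. The projection argument is repeated for the means.
4. A perturbation bound for inverses converts precision errors into covariance errors.

In this work, we compare agents in relative terms. Our contributions, under the assumptions of Sec. 3.2, are:

- a proof of [3, Thm. 3.3] in which one inequality between entries of a stochastic matrix controls both moments,
- a covariance bound, for the equal-neighbor weights of the FBLAs, that does not involve the size of the local precisions.

The first and fourth parts above are no longer needed as separate estimates, and the second becomes an observation about convex combinations. The only fact about matrix inverses that remains is that inversion reverses order. The mixing estimate is proved directly, and no lemma of [3] is invoked.

The ingredients have precedents. Our mixing lemma uses the classical positivity and contraction arguments for stochastic matrices [6,7]; see [8] for a recent treatment of rates. Entrywise comparison of rows is the ultra-mixing condition of [9], stated in [10, Def. 1]. Ratio-based distances for consensus, including on the positive definite cone, are studied in [11]. In distributed filtering, order inequalities for information matrices are used in [12], and exponential decay of a covariance gap in the number of fusion steps is proved in [13]. Closest to our covariance step is [14], where entrywise control of gossip weights on a fixed symmetric network gives multiplicative bounds on Gram matrices. The unrolling of the means follows [1–3]. What we add is the reduction of the whole theorem to a single relative inequality.

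Sec. 2 fixes notation, Sec. 3 states the results, and Sec. 4 evaluates the covariance bound on a ring. Appendices A and B contain the complete proof. Appendix C treats the original constant and more general weights.

## 2. Background

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|_2$, and the Frobenius norm $\|\cdot\|_{\mathrm F}$. For symmetric matrices, $\boldsymbol A\preceq\boldsymbol B$ means that $\boldsymbol B-\boldsymbol A$ is positive semidefinite. The identity $\boldsymbol u^\top\boldsymbol A^{-1}\boldsymbol u=\max_{\boldsymbol z}(2\boldsymbol u^\top\boldsymbol z-\boldsymbol z^\top\boldsymbol A\boldsymbol z)$, valid for $\boldsymbol A\succ\boldsymbol 0$, shows that

$$
\boldsymbol 0\prec\boldsymbol A\preceq\boldsymbol B\quad\Longrightarrow\quad\boldsymbol B^{-1}\preceq\boldsymbol A^{-1}. \tag{1}
$$

**Gossip algorithms.** There are $N\geqslant2$ agents. At time $k$, they communicate over a directed graph $\mathcal G_k$, in which agent $i$ has in-neighbors $\mathcal N^{\rm in}_{i,k}$. The FBLAs use the row-stochastic mixing matrix $\boldsymbol\Omega^{(k)}$ with equal-neighbor weights [3, Alg. 1, line 7]

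$$
\omega^{(k)}_{il}=\begin{cases}(1+\#\mathcal N^{\rm in}_{i,k})^{-1}, & l\in\{i\}\cup\mathcal N^{\rm in}_{i,k}\\ 0,&\text{otherwise.}\end{cases} \tag{2}
$$

Let $\mathcal M$ be the finite set of mixing matrices that occur. An *$m$-product* is a product of $m\geqslant1$ members of $\mathcal M$, with repetitions allowed. Define

$$
\delta(\boldsymbol P)\triangleq\max_{i,j,l}|P_{il}-P_{jl}|,\qquad
\delta_m\triangleq\max_{m\text{-products }\boldsymbol P}\delta(\boldsymbol P),\qquad
q_*\triangleq\limsup_{m\to\infty}\delta_m^{1/m}.
$$

The rate $q_*$ equals the joint spectral radius of the projected mixing matrices in [3, App. A]. Indeed, with $\boldsymbol J\triangleq\boldsymbol I-\boldsymbol 1\boldsymbol 1^\top/N$, the projected product corresponding to $\boldsymbol P$ has norm $\|\boldsymbol J\boldsymbol P\boldsymbol J\|_2=\|\boldsymbol J\boldsymbol P\|_2$. This lies between $\delta(\boldsymbol P)/2$ and $N\delta(\boldsymbol P)$, and constant factors do not affect the limit.

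## 3. The architectures and their guarantees

### 3.1. Fusion recursion

Fix a learning rate $\beta>0$, a number $L\geqslant1$ of gossip steps, and weights $w_i\in(0,1)$ that sum to one. At time $k$, agent $i$ computes a gradient posterior with mean $\hat{\boldsymbol g}_i^{(k)}\in\mathbb R^d$ and covariance $\hat{\boldsymbol G}_i^{(k)}$. The local learning method plays no role below. Precision gossip produces

$$
\boldsymbol\Lambda_i^{(0)}=Nw_i\big[\hat{\boldsymbol G}_i^{(k)}\big]^{-1},\qquad
\boldsymbol\Lambda_i^{(L)}=\sum_{l=1}^N\big[(\boldsymbol\Omega^{(k)})^L\big]_{il}\,\boldsymbol\Lambda_l^{(0)}. \tag{3}
$$

In the gossip variant, FBLA-PMG, agent $i$ sets $\tilde{\boldsymbol\Lambda}_i=\boldsymbol\Lambda_i^{(L)}$. In the gossip-and-consensus variant, FBLA-PMGC, all agents adopt the same one of the matrices $\boldsymbol\Lambda_j^{(L)}$ as $\tilde{\boldsymbol\Lambda}_i$. Both variants then update

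$$
\boldsymbol\Theta_i^{(k+1)}=\tilde{\boldsymbol\Lambda}_i^{-1},\qquad
\boldsymbol v_i^{(k)}=\tilde{\boldsymbol\Lambda}_i^{-1}\boldsymbol\Lambda_i^{(0)}\hat{\boldsymbol g}_i^{(k)},\qquad
\boldsymbol\theta_i^{(k+1)}=\sum_{l=1}^N\omega_{il}^{(k)}\big(\boldsymbol\theta_l^{(k)}+\beta\boldsymbol v_l^{(k)}\big). \tag{4}
$$

Averages over the agents are denoted by $\bar{\boldsymbol\theta}^{(k)}$ and $\bar{\boldsymbol\Theta}^{(k)}$.

### 3.2. Theoretical guarantees

We use the assumptions of [3], with suprema taken over all iterations $k\geqslant0$.

- **A.1)** Every graph $\mathcal G_k$ is strongly connected.
- **A.2)** Every $\hat{\boldsymbol G}_i^{(k)}$ is positive definite, and $\varphi_i\triangleq\sup_k\|[\hat{\boldsymbol G}_i^{(k)}]^{-1}\|_{\mathrm F}<\infty$.
- **A.3)** $\vartheta_i\triangleq\sup_k\|[\hat{\boldsymbol G}_i^{(k)}]^{-1}\hat{\boldsymbol g}_i^{(k)}\|_2<\infty$.
- **A.4)** $\Phi_i\triangleq\sup_k\|\hat{\boldsymbol G}_i^{(k)}\|_2<\infty$.

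The associated constants are

$$
\varphi\triangleq\max_i\sqrt{w_i}\,\varphi_i,\qquad
\vartheta\triangleq\max_i\sqrt{w_i}\,\vartheta_i,\qquad
\varrho\triangleq\max_i\Phi_i/w_i .
$$

In [3], A.1) also asks that all products of mixing matrices be ergodic. For the weights (2), this is automatic.

Two conventions come from the appendices of [3]. First, all agents start from the same vector $\boldsymbol\theta^{(0)}$. Second, the rate $q$ is compared with $q_*$, since the unprojected matrices have joint spectral radius one. The initial values are inputs to the algorithm, so we state the bounds for $k\geqslant1$. They hold trivially at $k=0$ for common inputs.

**Lemma 3.1.** *Under A.1) and with the weights (2), $q_*<1$. For every $q\in(q_*,1)$ there is a constant $C$, depending only on $q$ and $\mathcal M$, such that every $m$-product $\boldsymbol P$ satisfies*

$$
|P_{il}-P_{jl}|\leqslant\tfrac12Cq^m\,(P_{il}+P_{jl})\qquad\text{for all }i,j,l. \tag{5}
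$$

**Theorem 3.2 (ε-ball guarantees).** *Assume A.1)–A.4), the weights (2), and a common initial vector. Let $q\in(q_*,1)$, and let $C$ be as in Lemma 3.1. For every agent $i$ and every $k\geqslant1$, both architectures satisfy*

$$
\big\|\boldsymbol\theta_i^{(k)}-\bar{\boldsymbol\theta}^{(k)}\big\|_2\leqslant\beta C\frac{\varrho\vartheta}{1-q}. \tag{6}
$$

*The covariances of FBLA-PMGC coincide across agents, and those of FBLA-PMG satisfy*

$$
\big\|\boldsymbol\Theta_i^{(k)}-\bar{\boldsymbol\Theta}^{(k)}\big\|_2\leqslant\varrho\,CN^{-1}q^L\leqslant2\varphi\varrho^2CN^{-1}q^L. \tag{7}
$$

*The finiteness of the $\varphi_i$ is not needed for (6) or for the first inequality in (7).*

Inequality (6) and the outer inequality in (7) are the two bounds of [3, Thm. 3.3], where $C$ is an unspecified constant. Our $C$ may exceed the one that arises in the proof given there. The following complement recovers that value and allows other weights. Theorem 3.2 does not depend on it.

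**Proposition 1.** *Replace A.1) and (2) by the assumption that $\mathcal M$ is a finite set of row-stochastic matrices whose products are all ergodic, meaning that the powers of each product converge to a matrix with identical rows. Keep A.2)–A.4) and the common initial vector. Then $q_*<1$. Moreover, (6) and the outer inequality in (7) hold for every $q\in(q_*,1)$ and every $C$ such that $\|\boldsymbol J\boldsymbol P\|_2\leqslant Cq^m$ for all $m$ and all $m$-products $\boldsymbol P$.*

## 4. Numerical example

Take $N=L=5$ and $d=49$, as in the experiment of [3]. We choose an undirected ring and $w_i=1/5$, so that $\varrho/N=\Phi\triangleq\max_i\Phi_i$. The rows of $\boldsymbol\Omega^5$ are the cyclic shifts of $(53,50,45,45,50)/243$. Their largest relative difference is $(53-45)/(53+45)=4/49$. The implication (B.4) below therefore gives

$$
\big\|\boldsymbol\Theta_i^{(k)}-\bar{\boldsymbol\Theta}^{(k)}\big\|_2\leqslant\tfrac{8}{49}\Phi<0.17\,\Phi ,
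$$

however large the local precisions are.

For comparison, the constant in the proof of [3] satisfies $Cq^5\geqslant\|\boldsymbol J\boldsymbol\Omega^5\|_2=\big((1+2\cos\frac{2\pi}5)/3\big)^5>0.045$. Also, $\varphi\varrho\geqslant7\sqrt5$, because $\varphi_i\geqslant\sqrt d/\Phi$. The original bound thus exceeds $1.4\,\Phi$ in this example.

## 5. Conclusion

We obtained both ε-ball guarantees for the FBLAs from one relative comparison of gossip weights. The comparison passes unchanged from weights to precisions and from precisions to covariances. This removes the separate consensus and perturbation estimates for the precision matrices. For equal-neighbor weights on strongly connected graphs, it also shows that covariance agreement requires no upper bound on the local precisions.

## Appendix A. Proof of Lemma 3.1

Put $n=N-1$ and $\alpha=N^{-n}$.

*Positivity.* Multiply a nonzero, nonnegative row vector on the right by a mixing matrix. Its support loses no index, because the diagonal weights are positive. Unless it is already full, the support gains an index, by strong connectivity. Hence every $n$-product is entrywise positive. Nonzero weights are at least $1/N$, so its entries are at least $\alpha$. The same holds for every longer product, whose rows are convex combinations of the rows of an $n$-product.

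*Contraction.* Let $\boldsymbol A$ be an $n$-product and $\boldsymbol x\in\mathbb R^N$. For any $i,j$, choose $l$ with $A_{il},A_{jl}\geqslant\alpha$; here any $l$ will do. Then

$$
(\boldsymbol A\boldsymbol x)_i\leqslant\alpha x_l+(1-\alpha)\max\boldsymbol x,\qquad
(\boldsymbol A\boldsymbol x)_j\geqslant\alpha x_l+(1-\alpha)\min\boldsymbol x .
$$

Subtracting, and taking for $\boldsymbol x$ the columns of a matrix $\boldsymbol P$, gives $\delta(\boldsymbol A\boldsymbol P)\leqslant(1-\alpha)\delta(\boldsymbol P)$. Thus $\delta_m\leqslant(1-\alpha)^{\lfloor m/n\rfloor}$, and $q_*<1$.

*Relative error.* For $q\in(q_*,1)$, the definition of $q_*$ makes

$$
C\triangleq\max\Big\{2q^{-n},\ \alpha^{-1}\sup_m\delta_mq^{-m}\Big\}
$$

finite. If $m<n$, then $\frac12Cq^m\geqslant1$, so (5) is immediate. If $m\geqslant n$, positivity gives

$$
|P_{il}-P_{jl}|\leqslant\delta_m\leqslant Cq^m\alpha\leqslant\tfrac12Cq^m(P_{il}+P_{jl}).\qquad\blacksquare
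$$

## Appendix B. Proof of Theorem 3.2

It suffices to bound the difference between two agents $i$ and $j$, and then average over $j$.

*Size of the updates.* Since $\hat{\boldsymbol G}_l^{(k)}\preceq w_l\varrho\boldsymbol I$, we have $\boldsymbol\Lambda_l^{(0)}\succeq(N/\varrho)\boldsymbol I$. In both architectures, $\tilde{\boldsymbol\Lambda}_i$ is a convex combination of these matrices and so obeys the same bound. Consequently,

$$
\boldsymbol 0\prec\boldsymbol\Theta_i^{(k+1)}\preceq\frac\varrho N\boldsymbol I,\qquad
\big\|\boldsymbol v_i^{(k)}\big\|_2\leqslant\frac\varrho N\,Nw_i\vartheta_i\leqslant\sqrt{w_i}\,\varrho\vartheta\leqslant\varrho\vartheta. \tag{B.1}
$$

*Means.* With $\boldsymbol P_m\triangleq\boldsymbol\Omega^{(k-1)}\cdots\boldsymbol\Omega^{(k-m)}$, iterating (4) gives

$$
\boldsymbol\theta_i^{(k)}=\boldsymbol\theta^{(0)}+\beta\sum_{m=1}^k\sum_{l=1}^N[\boldsymbol P_m]_{il}\,\boldsymbol v_l^{(k-m)}. \tag{B.2}
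$$

Summing (5) over $l$ gives $\sum_l|[\boldsymbol P_m]_{il}-[\boldsymbol P_m]_{jl}|\leqslant Cq^m$. Therefore $\|\boldsymbol\theta_i^{(k)}-\boldsymbol\theta_j^{(k)}\|_2\leqslant\beta C\varrho\vartheta\sum_{m\geqslant1}q^m$, which proves (6).

*Covariances.* For FBLA-PMGC they coincide by definition. For FBLA-PMG, write $\boldsymbol\Theta_i$ for $\boldsymbol\Theta_i^{(k+1)}$ and put $\epsilon=\frac12Cq^L$. Apply (5) to $(\boldsymbol\Omega^{(k)})^L$, multiply by $\boldsymbol\Lambda_l^{(0)}\succ\boldsymbol 0$, and sum over $l$. This gives

$$
(1-\epsilon)\boldsymbol\Lambda_i^{(L)}\preceq(1+\epsilon)\boldsymbol\Lambda_j^{(L)}\qquad\text{for all }i,j. \tag{B.3}
$$

It follows that $(1-\epsilon)\boldsymbol\Theta_j\preceq(1+\epsilon)\boldsymbol\Theta_i$, by (1) if $\epsilon<1$ and trivially otherwise. Rearranging and using (B.1),

$$
\boldsymbol\Theta_j-\boldsymbol\Theta_i\preceq\epsilon(\boldsymbol\Theta_i+\boldsymbol\Theta_j)\preceq\frac{2\epsilon\varrho}N\boldsymbol I .
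$$

The same holds with $i$ and $j$ exchanged. Hence, for any $\epsilon\geqslant0$,

$$
\text{(B.3)}\quad\Longrightarrow\quad\|\boldsymbol\Theta_i-\boldsymbol\Theta_j\|_2\leqslant2\epsilon\varrho/N. \tag{B.4}
$$

With our choice of $\epsilon$, this is the first inequality in (7). The second holds because

$$
\varphi\varrho\geqslant\varphi_1\Phi_1\geqslant\big\|[\hat{\boldsymbol G}_1^{(k)}]^{-1}\big\|_2\,\big\|\hat{\boldsymbol G}_1^{(k)}\big\|_2\geqslant1.\qquad\blacksquare
$$

## Appendix C. Proof of Proposition 1

*The constant.* Statements (B.1), (B.2), and (B.4) hold for any row-stochastic mixing matrices. By the Cauchy–Schwarz inequality, $\sum_l|c_l|\sqrt{w_l}\leqslant\|\boldsymbol c\|_2$ for every $\boldsymbol c\in\mathbb R^N$.

Subtracting the network average from (B.2) removes $\boldsymbol\theta^{(0)}$ and replaces $\boldsymbol P_m$ by $\boldsymbol J\boldsymbol P_m$. The rows of $\boldsymbol J\boldsymbol P_m$ have norm at most $Cq^m$. Since $\|\boldsymbol v_l^{(k-m)}\|_2\leqslant\sqrt{w_l}\,\varrho\vartheta$, we obtain (6).

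Next, two rows of $(\boldsymbol\Omega^{(k)})^L$ differ by at most $\sqrt2\,Cq^L$ in norm, and $\|\boldsymbol\Lambda_l^{(0)}\|_2\leqslant\sqrt{w_l}\,N\varphi$. Hence

$$
\boldsymbol\Lambda_i^{(L)}-\boldsymbol\Lambda_j^{(L)}\preceq\sqrt2\,CN\varphi q^L\boldsymbol I\preceq\frac{C\varphi\varrho q^L}{\sqrt2}\big(\boldsymbol\Lambda_i^{(L)}+\boldsymbol\Lambda_j^{(L)}\big).
$$

This is (B.3) with $\epsilon=C\varphi\varrho q^L/\sqrt2$, and (B.4) gives the outer inequality in (7).

*The rate.* The bound $q_*<1$ is Wolfowitz's theorem [5]. We include the classical pigeonhole proof (see [15]).

Put $n=3^N$, and suppose that two rows of an $n$-product $\boldsymbol A_1\cdots\boldsymbol A_n$ have disjoint supports. Let $\mathcal S_t$ and $\mathcal T_t$ be the supports of the same two rows of $\boldsymbol A_1\cdots\boldsymbol A_t$. These sets are nonempty. They are also disjoint, since supports that meet at time $t$ meet at time $t+1$. There are fewer than $3^N$ such pairs, so $(\mathcal S_t,\mathcal T_t)=(\mathcal S_u,\mathcal T_u)$ for some $t<u$. Then $\boldsymbol A_{t+1}\cdots\boldsymbol A_u$ has two disjoint closed sets of states, which contradicts ergodicity.

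Any two rows of an $n$-product therefore have positive entries in a common column. Since $\mathcal M$ is finite, these entries are at least some fixed $\alpha>0$. The contraction step of Appendix A now gives $q_*<1$. $\blacksquare$
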